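# How Far Beyond a Global Prior? A Square-Root Law for Localized Meta-Learning with Centered Gaussian Hyperpriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized meta-learning predicts a separate PAC-Bayes prior for each task. We ask how much this can gain over one arbitrary prior shared by all tasks. We consider $K$-class tasks, a spherical Gaussian prior whose mean is a linear image of bounded task codes, and a centered spherical Gaussian hyperprior on the linear map. Take any hyperposterior, Gaussian or not, at divergence $\kappa$ from the hyperprior. We prove that one global prior has, on every task, at most twice the localized complexity plus $7K\sqrt{\kappa\log(1+s)}$, up to a term of order $K^2$ times a logarithm. Here $s$ bounds the ratio of hyperprior noise to prior noise. The number of anchor points does not enter. For even $K$ and large $\kappa$, an example with linear classifiers attains the square-root term up to a constant factor. On a binary version of the example, a diagonal predictor needs quadratically less divergence than the dense one.

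## 1 Introduction

PAC-Bayes meta-learning uses observed tasks to turn a *hyperprior* over priors into a *hyperposterior* (Pentina & Lampert, 2014; Amit & Meir, 2018). Its bounds contain two complexities. The environment complexity is the divergence $\kappa$ of the hyperposterior from the hyperprior, divided by the number of tasks $n$. The task complexity is the divergence of a task's posterior from its prior, divided by the sample size.

The paper *Localized Meta-Learning: A PAC-Bayes Analysis for Meta-Learning Beyond Global Prior*, which we call LML, aims to reduce the second term. It encodes each class by Local Coordinate Coding (LCC) and maps the codes linearly to the mean of a task-specific prior. It then compares this predictor with one Gaussian prior shared by all tasks.

That competitor is weak. If there are two kinds of tasks with distant solutions, one Gaussian fits them badly, but a mixture of two Gaussians costs only $\log 2$ more than knowing the kind in advance. The mixture is still a global prior. How much can localization gain over the *best* global prior? Do more anchor points, better codes or richer hyperposteriors increase the gain?

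Counting parameters suggests an answer. A dense linear map uses $p^2$ entries to pass $p$ numbers from the codes to the prior, so $\kappa$ nats of meta-knowledge should buy about $\sqrt\kappa$ nats of task-specific knowledge. This count is not a proof. The number of anchors is unlimited, the codes may carry information at many scales, and a non-Gaussian hyperposterior may couple the entries arbitrarily. We show that the count nevertheless gives the right order.

Our contributions, for the model of Section 2.1, are:

1. A global prior that simulates the predictor, with twice its task complexity and an additive cost of order $\sqrt\kappa$ per class, up to logarithmic terms (Theorem 1).
2. A localized PAC-Bayes bound that requires no smoothness or stability of the codes (Corollary 1).
3. An environment in which every global prior, over arbitrary classifiers, pays the square-root cost (Theorem 2).
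4. A quadratic separation between dense and diagonal predictors (Corollary 2).

Earlier work, including the sources of our proof techniques, is discussed in Appendix A.

## 2 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathrm{MI}$ is mutual information. For matrices, $\mathcal N(W_0,I)$ has mean $W_0$ and independent entries of variance one.

### 2.1 The LCC-Based Prior Predictor

A task $D=(D_1,\dots,D_K)$ consists of $K$ class distributions and is drawn from an environment $\tau$. Its sample $S$ has $r$ independent examples, or *shots*, per class, and $m=Kr$. A classifier $h_W$ has parameters $W\in\mathbb R^{d\times K}$.

A coordinate coding with anchor set $C$ assigns to each input a code $\gamma(x)\in\mathbb R^{|C|}$ whose entries sum to one (Yu et al., 2009). Let $\bar\gamma_k$ be the average code of class $k$ in $S$. LML gives column $k$ of $W$ the prior $\mathcal N(\mathbf v\bar\gamma_k,\sigma_{\mathbf w}^2I)$, and gives $\mathbf v\in\mathbb R^{d\times|C|}$ the hyperprior $\mathcal N(0,\sigma_{\mathbf v}^2I)$.

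We measure $W$ in units of $\sigma_{\mathbf w}$ and put $V=\mathbf v/\sigma_{\mathbf v}$ and $A=(\sigma_{\mathbf v}/\sigma_{\mathbf w})[\bar\gamma_1,\dots,\bar\gamma_K]$. The model becomes

$$P_{V,A}=\mathcal N(VA,I),\qquad \mathcal P=\mathcal N(0,I),\qquad \|A\|^2\le Ks. \tag{1}$$

The last condition, with $s>0$, is our only assumption on the codes. For nonnegative codes it holds with $s=\sigma_{\mathbf v}^2/\sigma_{\mathbf w}^2$. We write $\ell_s=\log(1+s)$.

Our upper bounds allow $A$ to be any function of the sample that satisfies (1), such as the output of a set transformer. Separate matrices for the $K$ classes are covered by placing them side by side and making $A$ block diagonal.

### 2.2 Global and Localized PAC-Bayes Complexity

For a loss in $[0,1]$ and a distribution $Q$ over classifiers, let $er_D(Q)$ and $\widehat{er}_S(Q)$ be the expected and empirical errors, with classes weighted equally. For $c>0$ put $c'=c/(1-e^{-c})$. Catoni's bound (Appendix B) states that, for a prior $P$ independent of $S$ and any learner $S\mapsto Q_S$,

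$$\mathbb E\,er_D(Q_S)\le c'\,\mathbb E\Big[\widehat{er}_S(Q_S)+\frac{KL(Q_S\|P)}{cm}\Big]. \tag{2}$$

A *global prior* is one such $P$ used for all tasks.

A localized learner draws $V$ from a hyperposterior $\mathcal Q$ and returns a posterior $Q_V$, which may depend on both $V$ and $S$. Define

$$\kappa=KL(\mathcal Q\|\mathcal P),\qquad T=\mathbb E_{V\sim\mathcal Q}KL(Q_V\|P_{V,A}),\qquad \bar Q=\mathbb E_{V\sim\mathcal Q}Q_V .$$

The learner's expected and empirical errors are those of $\bar Q$. We write $er(\mathcal Q)=\mathbb E_{D,S}\,er_D(\bar Q)$.

When $\mathcal Q=\mathcal N(V^{\mathcal Q},I)$ and $Q_V=\mathcal N(W^Q,I)$, we have

$$\kappa=\tfrac12\|V^{\mathcal Q}\|^2,\qquad 2T=\|W^Q-V^{\mathcal Q}A\|^2+d\|A\|^2 .$$

Thus $2T$ corresponds to the task-complexity and variance terms in Eq. (29) of LML.

## 3 A Global Prior for Every Prior Predictor

### 3.1 Motivation and Overall Argument

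We seek one $P$ for which $KL(\bar Q\|P)$ is never much larger than $2T$. By a minimax argument, it suffices to bound the information that $W\sim\bar Q$ carries about a randomly chosen task.

We first pay for a short description $Y$ of the codes. It is chosen so that the undescribed part is spread over many directions. The hyperposterior has only $\kappa$ nats to distribute among those directions, so it passes little of that part to $W$. Balancing the two costs gives the square root.

### 3.2 Decomposing the Codes

We may assume $|C|\ge2K$. Otherwise, append zero rows to $A$ and independent standard Gaussian columns to $V$, which changes neither $\kappa$ nor the priors.

Suppose that each value of $Y$ specifies an orthogonal projector $\Pi_Y$ of rank $K$ on $\mathbb R^{|C|}$. Put

$$\Delta=(I-\Pi_Y)A,\qquad M=\Delta(I+\Delta^\top\Delta)^{-1}\Delta^\top. \tag{3}$$

Then $0\preceq M\preceq I$. The matrix $M$ records the directions in which the residual $\Delta$ is visible above the prior noise.

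**Lemma 1 (Short description).** *Let $A$ take finitely many values, with $\|A\|^2\le Ks$, and let $t\ge2000K$. There is a finitely valued $Y$, jointly distributed with $A$, and there are projectors $\Pi_Y$ such that*

$$\mathrm{MI}(A;Y)\le \frac{tK\ell_s}{2},\qquad \mathbb E[M\mid Y]\preceq\frac{5K}{t}I .$$

See Appendix C.1 for the proof. The second inequality holds for every value of $Y$, as the next lemma requires.

Call $(A,(Q_V)_V)$ an *instance* if $\|A\|^2\le Ks$ and $T<\infty$.

**Lemma 2 (Information in the residual).** *Let $\kappa<\infty$. Let $X$ be a random instance, let $(X,Y)$ take finitely many values, and suppose $\mathbb E[M\mid Y]\preceq\varepsilon I$. Draw $V\sim\mathcal Q$ independently of $(X,Y)$, and then draw $W$ from the posterior $Q_V$ specified by $X$. Then*

$$\mathrm{MI}(X;W\mid Y)\le2\,\mathbb ET+4\varepsilon\kappa+2K^2\log\big(2+s(d+\kappa)\big)+18K .$$

See Appendix C.2 for the proof.

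### 3.3 The Square-Root Law

**Theorem 1.** *Consider model (1) and any hyperposterior $\mathcal Q$ with $\kappa<\infty$. There is a prior $P^*$ on $\mathbb R^{d\times K}$, depending only on $\mathcal Q$, $K$ and $s$, such that every instance satisfies*

$$KL(\bar Q\|P^*)\le 2T+\Gamma(\kappa), \tag{4}$$

*where, for a universal constant $C_0$,*

$$\Gamma(\kappa)=\underbrace{7K\sqrt{\kappa\log(1+s)}}_{\text{learned localization}}+C_0K^2\log\big(2+s(d+\kappa)\big).$$

See Appendix C.3 for the proof. The two sides of (4) concern the same randomized classifier, so no accuracy is lost. The prior $P^*$ does not depend on the environment or the code map, and defining it requires no additional tasks.

Some dependence on $d$ is unavoidable in (4). Even when $\kappa=T=0$, the rows of $W$ are independent with covariance $I+A^\top A$, so they identify $A^\top A$ as $d$ grows.

The environment term in LML's bound is at least $\kappa/n$, so that bound is informative only when $\kappa<n$. For such hyperposteriors, replacing $2T$ by the global complexity adds at most $\Gamma(n)/m$ per example. For fixed $K$, $s$ and $d$, this is $O(\sqrt n/r)$, however many anchors are used.

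### 3.4 A Localized Bound without Smoothness

LML justifies its sample-dependent prior through smoothness of the embedding, a bounded input domain and the accuracy of the coding. Theorem 1 gives a justification that uses only (1).

**Corollary 1.** *In model (1), fix $c_1,c_2>0$, a code map $A(S)$ and a base learner $Q_{V,S}$. Suppose that*

$$g(V,S):=\widehat{er}_S(Q_{V,S})+\frac{2\,KL(Q_{V,S}\|P_{V,A(S)})}{c_2m}\le1$$

*for all $V$ and $S$. With probability at least $1-\delta$ over $n$ independent training tasks, every hyperposterior satisfies*

$$er(\mathcal Q)\le c_1'c_2'\Big[\frac1n\sum_{i=1}^n\mathbb E_{V\sim\mathcal Q}\,g(V,S_i)+\frac{\kappa+\log(1/\delta)}{c_1n}\Big]+\frac{c_2'\,\Gamma(\kappa)}{c_2m}.$$

See Appendix C.4 for the proof. The condition $g\le1$ holds whenever the base learner does at least as well on this objective as returning the prior.

## 4 A Matching Example

**Environment and setup.** Fix an even $K\ge2$ and integers $p\ge K$ and $L\ge1$. Index the classes by $(g,\epsilon)$, with $g\in[K/2]$ and $\epsilon=\pm1$. A task of the environment $\tau(K,p,L)$ is an array of independent uniform signs $b_{gji}$, with $j\in[p]$ and $i\in[L]$. Put

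$$\theta^{(i)}_{gj}=\sum_{l=1}^{i}3^{-l}b_{gjl},\qquad \theta_g=\big(\theta^{(L)}_{gj}\big)_{j\in[p]} .$$

To generate an example of class $(g,\epsilon)$, draw $j\in[p]$, $i\in[L]$ and $z\in\{0,1\}$ independently and uniformly. Set $\zeta=\epsilon b_{gji}$. The input is the pair

$$\chi=\Big(\frac{z\epsilon\theta_g}{\sqrt p},\ z\epsilon,\ e_g\Big),\qquad \psi=\big(\zeta e_j,\ -\zeta\theta^{(i-1)}_{gj},\ e_g\big),$$

where $e_j$ and $e_g$ are standard basis vectors. Both parts have dimension $q=p+1+K/2$.

As in LML, the coding and the classifier use different representations. The code is computed from $\chi$, and the classifier is $h_W(x)=\arg\max_k\langle W_k,\psi\rangle$. Examples with $z=1$ reveal $\theta_g$ to the predictor. Classifying an example with $z=0$ requires knowledge of one sign of the task. We use the zero-one loss.

**Results.** Every accurate classifier must retain a constant fraction of the task's information.

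**Lemma 3.** *In $\tau(K,p,L)$, let $h$ be any random classifier that depends on the task and has expected error at most $1/8$ on a fresh example. Then $\mathrm{MI}(b;h)\ge KpL/16$.*

**Theorem 2.** *There are universal constants $c_0,C_1>0$ with the following property. Let $K\ge2$ be even, $s>0$, and $\kappa\ge C_1K^2(\ell_s+1/\ell_s)$. There are an environment $\tau(K,p,L)$, an LCC-based predictor satisfying (1), and a Gaussian hyperposterior with $KL(\mathcal Q\|\mathcal P)\le\kappa$ such that:*

*(a) With $r\ge24$ shots, the predicted prior itself has expected error at most $1/100$. This learner has $T=0$.*

*(b) For any number of shots, any global prior $P$ over arbitrary classifiers, and any learner with expected error at most $1/8$,*

$$\mathbb E\,KL(Q_S\|P)\ge c_0K\sqrt{\kappa\log(1+s)} .$$

*For $s\le1$, the hyperposterior has the same covariance as the hyperprior, as in LML.*

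See Appendices C.5 and C.6 for the proofs. The leading term of Theorem 1 is therefore optimal in $K$, $\kappa$ and $s$ simultaneously, up to a constant factor.

The gap can also be expressed in shots. Set aside 24 shots per class to compute the predicted prior, which is then a valid prior for the remaining examples. With this prior as posterior and $c=1$, the right side of (2) is below $1/50$, even with one remaining shot per class.

Suppose instead that a global prior makes the right side of (2) at most $1/8$. Then (b) applies, and $c'/c\ge1$ forces $r\ge8c_0\sqrt{\kappa\ell_s}$. Taking $s=1$ and $\kappa$ a small constant multiple of $n$, the global prior needs $\Omega(\sqrt n)$ shots where the localized prior needs a constant number.

To improve on the square root, one must change model (1). Call a hyperprior *task-blind* if the following procedure gives the same law for every $D$: draw the predictor from the hyperprior, draw $S$ from $D$, and draw $W$ from the predicted prior.

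**Corollary 2.** *Consider localized learners in $\tau(2,p,1)$ with expected error at most $1/8$.*

*(a) Under model (1), with any code map, classifier family and base learner, $2\mathbb ET+\Gamma(\kappa)\ge p/8$. In particular, if $s=1$, $d\le e^{\sqrt p}$ and $\mathbb ET\le p/32$, then $\kappa=\Omega(p^2)$.*

*(b) For $r\ge24$, a diagonal predictor with a task-blind standard Gaussian hyperprior achieves error at most $1/100$ with $T=0$ and $\kappa=450p$.*

*(c) Every predictor with a task-blind hyperprior has $\kappa+\mathbb ET\ge p/8$.*

See Appendix C.7 for the proof.

## 5 Conclusion

For a linear prior predictor with bounded codes and a centered spherical Gaussian hyperprior, the largest gain over a global prior is of order $\sqrt{\kappa\log(1+s)}$ nats per class. This holds up to the factor two and the logarithmic term in (4), and it is attained for even $K$ and large $\kappa$. More anchors and richer hyperposteriors cannot raise this order, whereas a structured predictor can.

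Theorem 1 does not give an efficient construction of $P^*$, and it does not cover hyperpriors centered at a pretrained predictor. Its constants are too large to say anything numerical about experiments with few tasks. An efficient simulation, and the corresponding law for convolutional or other weight-sharing predictors, remain open.

## References

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Anonymous (LML). Localized meta-learning: A PAC-Bayes analysis for meta-learning beyond global prior. Manuscript.

R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. *ALT*, 2018.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

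G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine tuning. *NeurIPS*, 2020.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*, 1974.

C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

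J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques*, 2013.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 1983.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, and S. Sun. PAC-Bayes bounds with data dependent priors. *JMLR*, 2012.

A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. *NeurIPS*, 2018.

K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Transactions on Information Theory*, 1994.

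J. Rothfuss, V. Fortuin, M. Josifoski, and A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021.

R. Wang, Y. Demiris, and C. Ciliberto. Structured prediction for conditional meta-learning. *NeurIPS*, 2020.

K. Yu, T. Zhang, and Y. Gong. Nonlinear learning using local coordinate coding. *NeurIPS*, 2009.

# Supplementary Materials

Appendix A discusses earlier work, Appendix B states the known results that we use, and Appendix C contains the proofs. No proof relies on a theorem of LML.

## A Related Work

**Conditional meta-learning.** The closest comparisons are LML and Denevi et al. (2020). They measure the advantage of conditioning against one Gaussian or one bias vector. Wang et al. (2020) learn the conditioning map by structured prediction, and Rothfuss et al. (2021) optimize over non-Gaussian hyperposteriors. We know of no earlier bound on the advantage over arbitrary global priors that is sublinear in $\kappa$ and independent of the code dimension.

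**Sample-dependent priors.** Existing bounds use sample splitting or concentration (Parrado-Hernández et al., 2012), stability (Rivasplata et al., 2018), or privacy (Dziugaite & Roy, 2018; Lampert et al., 2026). Corollary 1 instead controls the dependence on the sample through the hyperposterior's divergence.

**Information lower bounds.** Bassily et al. (2018), Livni & Moran (2020) and Brown et al. (2021) give problems on which accurate learners need large information or PAC-Bayes complexity. Lemma 3 is an augmented-indexing argument. This technique goes back to Miltersen et al. (1998) and was applied to learning by Feldman & Xiao (2015). Theorem 2 adds a prior predictor that supplies this information at the smallest possible order of divergence.

**Proof techniques.** Lemma 1 uses the optimality conditions for mixture likelihoods (Lindsay, 1983). Related covariance bounds appear in rate-distortion theory (Rose, 1994) and in the measure decompositions of Eldan (2020). We also optimize over a matrix scale, which produces $\log(1+s)$ in place of $s$. Lemma 2 adapts the drift argument by which Lehec (2013) proves the Brascamp–Lieb inequality. The minimax step in Theorem 1 is Kemperman's (1974) argument with a cost added.

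## B Known Results

**Catoni's bound** (Catoni, 2007). Consider $N$ independent observations, a loss in $[0,1]$, and a prior $P$ independent of the observations. Let $\hat R$ be the average loss and $R$ its expectation. With probability at least $1-\delta$, every $Q$ satisfies

$$R(Q)\le c'\Big[\hat R(Q)+\frac{KL(Q\|P)+\log(1/\delta)}{cN}\Big].$$

The inequality also holds in expectation without $\log(1/\delta)$. Both forms follow by change of measure from $\mathbb Ee^{-cU}\le\exp(-(1-e^{-c})\mathbb EU)$ for $U\in[0,1]$, so the observations need not be identically distributed.

**Entropy and drift** (Föllmer, 1985; Lehec, 2013). Let $B$ be a standard Brownian motion in a finite-dimensional Euclidean space, relative to some filtration. Let $u$ be progressively measurable with finite expected energy. Then

$$KL\Big(\mathrm{Law}\Big(B_1+\int_0^1u_t\,dt\Big)\,\Big\|\,\mathcal N(0,I)\Big)\le\frac12\,\mathbb E\int_0^1\|u_t\|^2dt. \tag{5}$$

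Every law $\mu$ of finite divergence from $\mathcal N(0,I)$ has such a representation with equality. To construct it, draw $X_1\sim\mu$, run a Brownian bridge $(X_t)$ from $0$ to $X_1$, and take $u_t=(\mathbb E[X_1\mid X_t]-X_t)/(1-t)$. This construction depends measurably on $\mu$.

We use two consequences. First, applying the representation to $V\sim\mathcal Q$ shows that every fixed matrix $F$ satisfies

$$\big(\mathbb E\|VF\|^2\big)^{1/2}\le(\sqrt d+\sqrt{2\kappa})\|F\|. \tag{6}$$

Second, if $\xi$ has divergence $k$ from $\mathcal N(0,I)$, then $\|\mathbb E\xi\|^2\le2k$. Hence, for fixed $H$,

$$KL\big(\mathrm{Law}(\xi+H)\|\mathcal N(0,I)\big)=k+\langle\mathbb E\xi,H\rangle+\tfrac12\|H\|^2\le2k+\|H\|^2. \tag{7}$$

## C Theoretical Results

### C.1 Proof of Lemma 1

**First step: constructing $Y$.** For $\omega=(y,\Lambda)$, with $y\in\mathbb R^{|C|\times K}$ and $\Lambda$ a positive definite $K\times K$ matrix, define

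$$\rho_\omega(A)=\operatorname{tr}\big[\Lambda^{-1}\big(I+(A-y)^\top(A-y)\big)\big]+\log\det\Lambda-K,\qquad q_\omega=e^{-t\rho_\omega/2}.$$

Minimizing over $\Lambda$ gives

$$\rho_\omega(A)\ge\log\det\big(I+(A-y)^\top(A-y)\big)\ge0 .$$

Also, $\rho_\omega(A)\ge\operatorname{tr}\Lambda^{-1}+\log\det\Lambda-K$. Thus $q_\omega\le1$, and $q_\omega(A)\to0$ as $\omega$ leaves every compact subset of its domain.

View each $q_\omega$ as a vector indexed by the finite support of $A$. These vectors, together with zero, form a compact set. Let $\bar q$ maximize $\mathbb E\log\bar q(A)$ over its convex hull. Then $\bar q=\sum_\omega\nu_\omega q_\omega$ for a finitely supported probability $\nu$, because placing weight on zero is suboptimal.

Differentiating toward any $q_{\omega'}$ gives $\mathbb E[q_{\omega'}(A)/\bar q(A)]\le1$. These expectations have $\nu$-average one, so equality holds on the support of $\nu$.

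Define $\Pr(Y=\omega\mid A)=\nu_\omega q_\omega(A)/\bar q(A)$. Then $Y\sim\nu$, and Bayes' rule gives

$$\mathbb E\big[q_{\omega'}(A)/q_\omega(A)\,\big|\,Y=\omega\big]\le1\quad\text{for every }\omega'. \tag{8}$$

Using $q_\omega\le1$ and comparing $\bar q$ with $q_{\omega_0}$ for $\omega_0=(0,(1+s)I)$, we obtain

$$\mathrm{MI}(A;Y)=\mathbb E\log\frac{q_Y(A)}{\bar q(A)}\le-\mathbb E\log\bar q(A)\le\frac t2\,\mathbb E\rho_{\omega_0}(A)\le\frac{tK\ell_s}2 .$$

**Second step: conditional concentration.** Condition on $Y=(y,\Lambda)$. Let $\Pi=\Pi_Y$ project onto a $K$-dimensional space containing the columns of $y$. Put

$$R=(A-y)\Lambda^{-1/2},\qquad G=\Lambda^{-1}+R^\top R .$$

Taking $\omega'=(y+H\Lambda^{1/2},\Lambda)$ in (8) gives $\mathbb Ee^{t\langle H,R\rangle}\le e^{t\|H\|^2/2}$ for every $H$. Therefore all unit vectors $e,w$ satisfy

$$\mathbb E(e^\top Rw)^2\le1/t,\qquad \Pr(e^\top Rw\ge1/4)\le e^{-t/32}. \tag{9}$$

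Next keep $y$ and take $(\Lambda')^{-1}=\Lambda^{-1/2}(I-\vartheta ww^\top)\Lambda^{-1/2}$, with $\vartheta<1$. Then (8) gives

$$\mathbb E\exp\big(t\vartheta\,w^\top Gw/2\big)\le(1-\vartheta)^{-t/2}.$$

For $\vartheta=\pm1/8$ we have $-\log(1-\vartheta)\le\vartheta+\vartheta^2$, so Markov's inequality yields

$$\Pr\big(|w^\top Gw-1|\ge1/4\big)\le2e^{-t/128}.$$

Take $1/4$-nets, each of size at most $9^K$, of the unit spheres of $\mathbb R^K$ and of the range of $\Pi$. The operator norms of $G-I$ and $\Pi R$ are at most twice the corresponding maxima over these nets. Both norms are therefore at most $1/2$, except with probability

$$2\cdot9^Ke^{-t/128}+81^Ke^{-t/32}\le3\cdot81^Ke^{-t/128}\le K/t .$$

For the last inequality, note that $te^{-t/128}$ decreases for $t\ge2000K$, and that $6000\,(81e^{-2000/128})^K<1$.

**Third step: bounding $M$.** Since $\Delta=(I-\Pi)R\Lambda^{1/2}$,

$$M=(I-\Pi)R\,\big(G-R^\top\Pi R\big)^{-1}R^\top(I-\Pi).$$

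On the good event, $G-R^\top\Pi R\succeq I/4$. On its complement, we use $M\preceq I$. By (9), every unit vector $e$ satisfies

$$\mathbb E\,e^\top Me\le4\,\mathbb E\|R^\top(I-\Pi)e\|^2+K/t\le5K/t .\qquad\square$$

### C.2 Proof of Lemma 2

**First step: rounding $2K^2$ coefficients.** Let $O$, determined by $Y$, have $K$ orthonormal columns spanning the range of $\Pi_Y$. Choose $O'$, determined by $(A,Y)$, with $K$ further orthonormal columns whose span contains the columns of $\Delta$. Then

$$A=Oa+O'b,\qquad \Delta=O'b,\qquad \|a\|^2+\|b\|^2\le Ks,$$

where $a,b\in\mathbb R^{K\times K}$.

Round $(a,b)$ to a point $J=(\hat a,\hat b)$ of a fixed $\eta$-net of this ball, where $\eta^2=K/(d+\kappa)$. By the volume bound, the logarithm of the net's size can be taken to be at most

$$2K^2\log\big(1+2\sqrt{s(d+\kappa)}\big)\le2K^2\log\big(2+s(d+\kappa)\big).$$

Put $\hat A=O\hat a+O'\hat b$, so that $\|A-\hat A\|\le\eta$. Let $Z=VO$. Given $Y$, the matrix $Z$ is independent of $(X,J)$. Hence

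$$\mathrm{MI}(X;W\mid Y)\le2K^2\log\big(2+s(d+\kappa)\big)+\mathrm{MI}(X;W\mid Y,J,Z). \tag{10}$$

**Second step: splitting the drift.** Put $V'=V(I-\Pi_Y)$. Under the hyperprior, $Z$ and $V'$ are independent standard Gaussians on their respective spaces. Given $(Y,Z)$, apply the equality case of (5) to the conditional law of $V'$ under $\mathcal Q$:

$$V'=B_1+\bar u,\qquad \bar u=\int_0^1u_t\,dt .$$

The chain rule for divergence gives

$$\mathbb E\Big[\int_0^1\|u_t\|^2dt\,\Big|\,Y\Big]\le2\kappa. \tag{11}$$

The construction uses only $V$, $Y$ and an independent Brownian bridge. In particular, $u$ is independent of $X$ given $Y$.

Define

$$\tilde V=B_1+\bar uM,\qquad \xi=W-VA,$$

$$H_1=\bar u(I-M)\Delta,\qquad H_2=\big(V-\bar u(I-M)\big)(A-\hat A).$$

We have $V-\bar u(I-M)=ZO^\top+\tilde V$. Also, both $\tilde V$ and $\bar u(I-M)$ annihilate $O$. Substitution gives

$$W=Z\hat a+\tilde VO'\hat b+\tilde\xi,\qquad \tilde\xi=\xi+H_1+H_2. \tag{12}$$

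If $(\tilde V,\tilde\xi)$ were independent standard Gaussians on their spaces, (12) would have mean $Z\hat a$ and independent Gaussian rows of covariance $I+\hat b^\top\hat b$. This reference law depends only on $(J,Z)$. By data processing, the last term of (10) is therefore at most

$$\mathbb E\,KL\big(\mathrm{Law}(\tilde V,\tilde\xi\mid X,Y,Z)\,\|\,\mathcal N(0,I)\big).$$

Split this divergence by the chain rule. Bound the marginal divergence of $\tilde V$ by (5), with drift $u_tM$. For the conditional divergence of $\tilde\xi$, condition additionally on the paths of $B$ and $u$. By convexity this can only increase the divergence, and it fixes $V$, $H_1$ and $H_2$. The conditional law of $\xi$ then has divergence $KL(Q_V\|P_{V,A})$ from $\mathcal N(0,I)$. By (7),

$$\mathrm{MI}(X;W\mid Y,J,Z)\le\frac12\mathbb E\int_0^1\|u_tM\|^2dt+2\mathbb ET+2\mathbb E\|H_1\|^2+2\mathbb E\|H_2\|^2. \tag{13}$$

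**Third step: estimating the terms.** With $N=\Delta\Delta^\top$, we have $M=N(I+N)^{-1}$, and so

$$M^2+(I-M)N(I-M)=M .$$

Jensen's inequality gives $\|H_1\|^2\le\int_0^1\|u_t(I-M)\Delta\|^2dt$. The first and third terms of (13) therefore sum to at most

$$2\,\mathbb E\int_0^1\operatorname{tr}(u_tMu_t^\top)\,dt\le4\varepsilon\kappa .$$

Here we used (11), the bound $\mathbb E[M\mid Y]\preceq\varepsilon I$, and the independence of $M$ and $u$ given $Y$.

Finally, apply (6) and (11) conditionally on $(X,Y)$, using $\|I-M\|_{\rm op}\le1$:

$$\mathbb E\|H_2\|^2\le(\sqrt d+2\sqrt{2\kappa})^2\eta^2\le9(d+\kappa)\eta^2=9K .$$

Substituting into (13) and (10) proves the lemma. $\square$

### C.3 Proof of Theorem 1

**First step: random instances.** For a finitely supported distribution $\pi$ on instances, draw $X\sim\pi$ and $W\sim\bar Q_X$. Let $P_\pi$ be the law of $W$, and put

$$F(\pi)=\mathrm{MI}(X;W)-2\,\mathbb ET .$$

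Generate $Y$ from $A$ by Lemma 1, so that $\mathrm{MI}(X;Y)=\mathrm{MI}(A;Y)$. Since $\mathrm{MI}(X;W)\le\mathrm{MI}(X;Y)+\mathrm{MI}(X;W\mid Y)$, Lemma 2 gives

$$F(\pi)\le\frac{tK\ell_s}2+\frac{20K\kappa}t+2K^2\log\big(2+s(d+\kappa)\big)+18K .$$

Choose $t=\max\{2000K,\sqrt{40\kappa/\ell_s}\}$. The first two terms sum to at most $K\sqrt{40\kappa\ell_s}+1000K^2\ell_s$. Hence $F^*:=\sup_\pi F(\pi)\le\Gamma(\kappa)$, with $C_0=1030$.

**Second step: one prior for all instances.** For $\pi_\alpha=(1-\alpha)\pi+\alpha\pi'$, expanding the mutual information gives

$$F(\pi_\alpha)=(1-\alpha)\big[F(\pi)+KL(P_\pi\|P_{\pi_\alpha})\big]+\alpha\big[F(\pi')+KL(P_{\pi'}\|P_{\pi_\alpha})\big]. \tag{14}$$

Take a sequence with $F(\pi_j)\to F^*$. Equation (14) with $\alpha=1/2$ and Pinsker's inequality show that $(P_{\pi_j})$ is Cauchy in total variation. Let $P^*$ be its limit.

Fix an instance and let $\pi'$ be the point mass at it, so that $F(\pi')=-2T$. By (14),

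$$KL\big(\bar Q\,\|\,(1-\alpha)P_{\pi_j}+\alpha\bar Q\big)-2T\le F(\pi_j)+\frac{F^*-F(\pi_j)}\alpha .$$

Let $\alpha=\alpha_j\to0$ slowly enough that the last fraction tends to zero. Lower semicontinuity of divergence gives $KL(\bar Q\|P^*)-2T\le F^*\le\Gamma(\kappa)$. $\square$

### C.4 Proof of Corollary 1

Fix $\mathcal Q$ with finite $\kappa$. Its prior $P^*$ does not depend on the new task. Apply (2) to $\bar Q$ with this prior, and then apply Theorem 1:

$$er(\mathcal Q)\le c_2'\Big[\mathbb E_S\mathbb E_{V\sim\mathcal Q}\,g(V,S)+\frac{\Gamma(\kappa)}{c_2m}\Big].$$

This is a deterministic inequality, valid for every $\mathcal Q$. Now apply the high-probability form of Catoni's bound to the observations $S_1,\dots,S_n$, the loss $g$, the prior $\mathcal P$ and the parameter $c_1$. It bounds the double expectation for all $\mathcal Q$ simultaneously and gives the claim. $\square$

### C.5 Proof of Lemma 3

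Conditional on $z=0$, the error is at most $1/4$. Let $\delta_{gji}$ be the error conditional also on the test indices $(g,j,i)$. The average of these numbers is at most $1/4$.

For fixed indices and $z=0$, the input is determined by $\zeta$ and the earlier signs $b_{gj,<i}$. Since $\epsilon$ is uniform, $\zeta$ is a uniform sign independent of $(b,h)$. The correct label is $(g,\zeta b_{gji})$. Thus $b_{gji}$ can be guessed from $h$, $b_{gj,<i}$ and an independent coin, with error at most $\delta_{gji}$.

Let $\mathsf H$ denote entropy and $\mathsf H_2$ binary entropy. The chain rule, Fano's inequality and concavity give

$$\mathsf H(b\mid h)\le\sum_{g,j,i}\mathsf H(b_{gji}\mid h,b_{gj,<i})\le\sum_{g,j,i}\mathsf H_2\big(\min\{\delta_{gji},\tfrac12\}\big)\le\frac{KpL}2\mathsf H_2(1/4).$$

Since $\mathsf H(b)=(KpL/2)\log2$ and $\log2-\mathsf H_2(1/4)>1/8$, the lemma follows. $\square$

### C.6 Proof of Theorem 2

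**The predictor.** Put

$$s_-=\min\{1,s\},\qquad L=1+\lfloor\log_9\max\{1,s\}\rfloor,\qquad \lambda=60\cdot3^L .$$

We choose $p\ge K$ below. Use the anchors $e_1,\dots,e_q,-e_1,\dots,-e_q,0$ and the code

$$\gamma=(\chi/2,\ -\chi/2,\ 1).$$

Its entries sum to one, it reconstructs $\chi$ exactly, and $\|\gamma\|^2\le4$. Taking $\sigma_{\mathbf v}/\sigma_{\mathbf w}=\sqrt s/2$ gives $\|A_k\|^2\le s$ for each column, so (1) holds.

Let $d=q$ and define

$$\Xi=\lambda\operatorname{diag}\big(\sqrt p\,I_p,\ 1,\ \sqrt K\,I_{K/2}\big),\qquad V^0=\frac4{\sqrt s}[\,\Xi,\ 0,\ 0\,],$$

$$\mathcal Q=\mathcal N\big(V^0,\ \min\{1,1/s\}\,I\big).$$

**Its divergence.** We have $q\le2p$, $\|\Xi\|^2\le2\lambda^2p^2$ and $\lambda^2\le32400\max\{1,s\}$. Hence

$$KL(\mathcal Q\|\mathcal P)\le\frac{16\lambda^2p^2}s+\frac{q(2q+1)}2\log\max\{1,s\}\le\frac{C'p^2L}{s_-},$$

with $C'=6\cdot10^5$. Choose $p=\lfloor\sqrt{\kappa s_-/(C'L)}\rfloor$, which makes the divergence at most $\kappa$.

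Checking $s\le1$ and $s>1$ separately gives

$$L/s_-\le2(\ell_s+1/\ell_s),\qquad Ls_-\ge\ell_s/3 . \tag{15}$$

By the first inequality, $C_1=2C'$ ensures $p\ge K$.

**Part (a).** Let $f_{g\epsilon}$ be the fraction of shots of class $(g,\epsilon)$ that have $z=1$. The corresponding column of $V^0A$ is

$$\lambda\big(f_{g\epsilon}\,\epsilon\theta_g,\ f_{g\epsilon}\,\epsilon,\ \sqrt K e_g\big).$$

Consider a test example of class $(g,\epsilon)$ with indices $(j,i)$. The difference $\theta_{gj}^{(L)}-\theta_{gj}^{(i-1)}$ has sign $b_{gji}$ and magnitude $\mu\ge3^{-L}/2$. The mean scores are:

- $\lambda\sqrt K+\lambda f_{g\epsilon}\mu$ for the correct class;
- $\lambda\sqrt K-\lambda f_{g,-\epsilon}\mu$ for its partner $(g,-\epsilon)$;
- at most $\lambda$ for every other class.

By Hoeffding's inequality, $f_{g,+}+f_{g,-}\ge1/2$ except with probability $e^{-r/4}\le e^{-6}$. On this event the mean gap to the partner is at least $15$. The mean gap to any other class is at least $\lambda(\sqrt K-1)\ge50\sqrt K$.

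Given the sample, each column of $W$ is Gaussian with covariance at most $2I$. Also, $\|\psi\|^2\le9/4$. The scores are jointly Gaussian, so each difference of two scores has variance at most $18$. The error is therefore at most

$$e^{-6}+e^{-225/36}+Ke^{-2500K/36}<1/100 .$$

**Part (b).** Draw $h\sim Q_S$. For every global prior,

$$\mathbb E\,KL(Q_S\|P)\ge\mathrm{MI}(S;h)\ge\mathrm{MI}(b;h)\ge\frac{KpL}{16}\ge\frac K{32}\sqrt{\frac{\kappa\ell_s}{3C'}} .$$

We used Lemma 3, the bound $p\ge\frac12\sqrt{\kappa s_-/(C'L)}$, and (15). $\square$

### C.7 Proof of Corollary 2

**(a)** Draw $W\sim\bar Q$. Theorem 1, data processing and Lemma 3 give

$$2\mathbb ET+\Gamma(\kappa)\ge\mathbb E\,KL(\bar Q\|P^*)\ge\mathrm{MI}(b;h_W)\ge p/8 .$$

Under the additional assumptions, $p/16\le\Gamma(\kappa)=O(\sqrt\kappa+\sqrt p)$. Hence $\kappa=\Omega(p^2)$.

**(b)** Here the task is $b\in\{\pm1\}^p$. Rescaling the first block of $\chi$ gives the class averages $a_\epsilon=f_\epsilon\,\epsilon b\in[-1,1]^p$. Give the weights of class $\epsilon$ the prior $\mathcal N(v\odot a_\epsilon,I)$, where $\odot$ is the entrywise product. Classify linearly using the first block $\zeta e_j$ of $\psi$.

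The hyperprior $v\sim\mathcal N(0,I_p)$ is task-blind, because neither the law of $v\odot b$ nor that of $(f_+,f_-)$ depends on $b$. The hyperposterior $\mathcal N(30\cdot\mathbf 1,I_p)$ has $\kappa=450p$.

The correct score minus the other score equals $(f_++f_-)v_j$ plus independent $\mathcal N(0,2)$ noise. When $f_++f_-\ge1/2$, this has mean at least $15$ and variance at most $6$. The error is at most $e^{-6}+e^{-225/12}<1/100$.

**(c)** Let $P_0$ be the common law in the definition of task-blindness. Given $D$, compare two joint laws of the predictor, $S$ and $W$. The first uses the hyperposterior and the base learner. The second uses the hyperprior and the predicted prior. Their divergence is $\kappa+\mathbb E[T\mid D]$. By data processing and Lemma 3,

$$\kappa+\mathbb ET\ge\mathbb E\,KL\big(\mathrm{Law}(W\mid D)\|P_0\big)\ge\mathrm{MI}(b;h_W)\ge p/8 .\qquad\square$$
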